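# Single-exponential exact algorithms for the multiple-vehicle routing problem with split pick-ups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiple-vehicle routing problem with split pick-ups (mVRPSP), with $M$ suppliers, one depot and identical trucks. Lee, Epelman, White and Bozer reduced it to a finite shortest path problem, whose network can have $2^{\Omega(M\log M)}$ nodes. When all routes are allowed and travel costs obey the triangle inequality, we construct an exact network of size $2^{M+O(\sqrt M\log M)}$. This gives a deterministic algorithm with that many arithmetic operations for arbitrary real supplies and costs. For a listed family $R$ of routes that is closed under dropping stops and has monotone costs, $3^M|R|M^{O(1)}$ operations always suffice, and $2^{M+o(M)}$ suffice if $\log|R|=o(M/\log M)$. The main step is an invariance theorem, by which a few approximately known sums certify the exact feasibility of an optimal solution. Using a recent theorem of Gaspers, we also reduce the exponential factor to $2^{o(M)}$ when all routes are allowed, the costs are integers of $o(M)$ bits, and the supplies are multiples of $1/Q$ truckloads with $\log Q=o(\sqrt{\log M})$.

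*Keywords:* Vehicle routing; Split deliveries/pick-ups; Dynamic programming; Exact exponential algorithms

## 1. Introduction

A carrier that collects parts for a plant can often save mileage, and sometimes a whole truck, by dividing one supplier's freight among several vehicles. A planner who has this freedom must decide

(1) which routes to drive, and how many times each, and

(2) how much each truck loads at each stop,

so that all freight reaches the depot at least cost. This is the split delivery problem of Dror and Trudeau (1989, 1990). Following Lee et al. (2006), we call it the mVRPSP and write $M$ for the number of suppliers. We ask how much work is needed, in the worst case, to solve it exactly.

The main result of Lee et al. (2006, Theorem 7) is that the numbers $\lceil\sum_{i\in J}a_i\rceil$, taken over all sets $J$ of suppliers, can serve as the state of a dynamic program (DP). Here $a_i$ is the supply remaining at $i$, in truckloads. The mVRPSP thus becomes a shortest path problem in a finite network. That network grows with the supplies, and it can have $2^{\Omega(M\log M)}$ nodes even when every supply is below one truckload (Example 1).

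Our main contribution is a much smaller exact network (Theorem 9). Suppose that all routes are allowed and that the travel costs, which may be asymmetric, obey the triangle inequality. Then the network can be built and searched with

$$2^{M+O(\sqrt M\log M)}$$

operations, whatever the size or precision of the data. The base 2 is that of the DP of Bellman (1962) and Held and Karp (1962) for a single truck. Lee et al. also allow a listed family $R$ of routes, closed under dropping stops and with monotone costs. In that setting we obtain $2^{M+o(M)}$ operations when $\log|R|=o(M/\log M)$, and $3^M|R|M^{O(1)}$ operations for every $R$ (Proposition 4).

Our second contribution concerns freight that comes in units, $Q$ to a truck (Theorem 13). If all routes are allowed, the costs are integers at most $W$, and $\log Q\le\sqrt{\log M}$, we solve the problem in time $2^{O(M(\log Q+\log\log M)/\sqrt{\log M})}$ times a polynomial in $W$ and the input length. This result uses a theorem of Gaspers (2026). All our other proofs are self-contained.

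Exact methods for split deliveries have mostly relied on integer programming; see Archetti et al. (2014) and Munari and Savelsbergh (2022). Jones et al. (2025) reduce the problem to the unsplit one, at the price of replacing each supplier by several. We know of no earlier bound of the form $2^{O(M)}$ for arbitrary supplies.

The closest result is due to Mai (2026), who solves the *unsplit* problem with binary-encoded data in time $2^M$ times a polynomial. Mai removes routes according to their unused capacity, so that a rounded total suffices to check the capacity constraints. We use the same principle of relative rounding. Splitting, however, ties the trucks into a tree in which each load depends on an entire branch, so routes can no longer be checked one at a time. The unsplit problem is a special case of ours (Section 7).

Two further ideas are borrowed. The subset recursion for trees is that of Dreyfus and Wagner (1971). Fuchs et al. (2007) lowered its base from 3 towards 2 for Steiner trees, by cutting the tree into small pieces. Their pieces need not agree on any real-valued quantities.

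Subexponential algorithms have recently been announced for bounded-size set cover and Hamiltonicity (Koana et al., 2026) and for the travelling salesman problem (Jabal Ameli et al., 2026; Wu et al., 2026). Such an algorithm for the mVRPSP with arbitrary supplies would give one for Subset Sum (Section 7). For freight in units, one can treat each unit as an element and apply the weighted set cover algorithm of Gaspers (2026). This gives an exponent of order $Q^2M\log\log M/\sqrt{\log M}$ when all $a_i\le1$. The exponent in Theorem 13 depends only logarithmically on $Q$.

Our approach is to represent an optimal solution as a tree carrying a non-negative flow, and to add small pieces of this tree one at a time. We cannot afford to record the flows between pieces exactly. We cannot round them naively either, because a tiny load may be the difference of two large flows. We therefore cut the tree at arcs of small flow, and order the pieces so that no flow is computed from much larger uncertain quantities. A relative precision of $M^{-O(1)}$ then certifies exact feasibility.

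Section 2 states the problem, and Section 3 gives the tree representation. Section 4 proves the invariance theorem, which Section 5 turns into the shortest path algorithm. Section 6 treats freight in units, and Section 7 discusses the limits of the results.

## 2. Preliminaries and problem statement

Logarithms are to base 2. The suppliers form the set $V=\{1,\dots,M\}$ with $M\ge2$, the depot is $0$, and $V_0=V\cup\{0\}$. Supplier $i$ holds $a_i>0$ truckloads.

A *route* is a finite sequence of suppliers. We describe route costs by a *route model*, which consists of $\Gamma\ge M$ *modes*, an initial mode $q_0$, a partial transition function $\delta$, and non-negative costs $\gamma$. A truck leaves the depot in mode $q_0$. A stop at $i$ in mode $q$ costs $\gamma(q,i)$ and changes the mode to $\delta(q,i)$. Returning to the depot in mode $q$ costs $\gamma(q)$. The cost of a route is the sum of these terms, or $\infty$ if a transition is undefined. We assume throughout:

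- **(A1)** The empty route costs 0, and the dedicated trip to each supplier $i$ has finite cost $c(i)$.
- **(A2)** Deleting a stop never increases the cost of a route.

Two models are of particular interest.

- *Unrestricted routes.* Travel costs $c_{ij}\ge0$ obey the triangle inequality, and $c_{ii}=0$. The mode is the current location, with $\gamma(q,i)=c_{qi}$ and $\gamma(q)=c_{q0}$. Here $\Gamma=M+1$.
- *Listed routes.* A family $R$ of subsets of $V$ contains all singletons, is closed under taking subsets, and has monotone costs with $c(\emptyset)=0$. The mode is the set $r\in R$ visited so far, with $\gamma(r,i)=0$ and $\gamma(r)=c(r)$. Here $\Gamma=|R|$. This is the general setting of Lee et al. (2006).

A *solution* is a finite collection of trucks, each with a route of finite cost and a non-negative load at every stop. The loads of each truck sum to at most 1, and the loads taken at $i$ sum to $a_i$. The mVRPSP asks for a solution of least total cost $z(a)$. Repeated dedicated trips are reported by their number.

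In Sections 4 and 5 we count arithmetic operations, comparisons and table look-ups, with the integers $\lfloor a_i\rfloor$ given as part of the input. For rational data, all numbers that arise have polynomial bit length.

## 3. Properties of optimal collections of routes

The *load graph* of a solution is a weighted bipartite graph between the trucks and $V_0$. A truck is joined to each supplier from which it takes a positive amount, with that amount as weight. A truck that is not full is also joined to $0$, with its unused capacity as weight. The weights at every truck therefore sum to 1.

A solution is *basic* if its load graph is a forest, no truck is empty, every stop has positive load, and no route repeats a supplier. The next lemma is the exchange argument of Dror and Trudeau (1990), with unused capacity treated as one more supply.

**Lemma 1.** *Every solution can be made basic without increasing its cost or its number of trucks.*

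**Proof.** Merge repeated stops, and delete stops of load zero and empty trucks. By (A2), the cost does not increase. If the load graph has a cycle, alternately raise and lower its weights by a common amount until one reaches zero. The total at every node is unchanged, an edge disappears, and no edge appears. Repeat these steps until the graph is a forest. □

Given a basic solution, join $0$ by an edge of weight zero to one truck in each component that does not contain $0$. The result is a tree, and counting its edges gives

$$\sum_{\text{trucks }\tau}(\deg\tau-1)=M. \tag{1}$$

Trucks of degree 1 are full dedicated trips. We call the other trucks *shared*. By (1), there are $T\le M$ shared trucks, and their degrees sum to $M+T$. In particular, basic solutions use only finitely many collections of routes, so a basic optimal solution exists.

We next replace this tree by one of degree at most 3 whose costs are local. Let $f_i=a_i-\lfloor a_i\rfloor$ for $i\in V$. Choose $f_0\in[0,1)$ so that $\sum_{i\in V_0}f_i$ is an integer, and write $f(S)=\sum_{i\in S}f_i$. A stop at $0$ will stand for unused capacity, so we put $\delta(q,0)=q$ and $\gamma(q,0)=0$.

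The nodes of the new tree are the following *gadgets*. Their arcs are labelled by members of $V_0$ or by modes, and these two kinds of label are regarded as distinct.

| Gadget | Incoming labels | Outgoing labels | Charge | Cost |
|---|---|---|---|---|
| source$(i,h)$ | none | $i$ | $f_i+h$ | $(\lfloor a_i\rfloor-h)c(i)$, or 0 if $i=0$ |
| fork$(i)$ | $i$ | $i,i$ | 0 | 0 |
| start | none | $q_0$ | 0 | 0 |
| stop$(q,i)$ | $q,i$ | $\delta(q,i)$ | 0 | $\gamma(q,i)$ |
| end$(q)$ | $q$ | none | $-1$ | $\gamma(q)$ |

Here $i\in V_0$ and $h\in\{0,\dots,M\}$, with $h\le\lfloor a_i\rfloor$ if $i\ne0$. A stop exists only when its transition is defined.

**Definition 2.** An *assembly* is a tree with directed, labelled arcs in which every node is a gadget with exactly the prescribed arcs, every $i\in V_0$ has exactly one source, and the total charge is zero. Its cost is the sum of the gadget costs. The *flow* $x_e$ on an arc $e$ is the total charge on the tail side of $e$. The assembly is *feasible* if all flows are non-negative.

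Let $\chi(B)$ be the charge of a node set $B$. The flows are the unique numbers satisfying

$$\chi(B)=\sum_{e\text{ leaving }B}x_e-\sum_{e\text{ entering }B}x_e\qquad\text{for all }B. \tag{2}$$

If $S$ indexes the sources in $B$, then $\chi(B)-f(S)$ is an integer. We call it the *offset* of $B$.

**Lemma 3.** *Every feasible assembly yields a solution of the same cost. There is a feasible assembly of cost $z(a)$ with at most $6M$ nodes, in which every node set has offset in $[-M,M]$.*

**Proof.** In a feasible assembly, the arcs labelled by modes form disjoint directed paths, each from a start through stops to an end. Treat each path as a truck. Its load at a stop is the flow on the other arc entering that stop. By (2), these loads sum to 1 on each path, and the loads at stops for $i$ sum to the charge $f_i+h$ of the source of $i$. Discard the stops at $0$, and add $\lfloor a_i\rfloor-h$ full dedicated trips to each $i\in V$. This is a solution of the same cost.

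Conversely, take the tree of a basic optimal solution and remove the trucks of degree 1. Replace each $i\in V_0$ of remaining degree $d$ by a source and a chain of $d-1$ forks. The remaining weight at $i$ lies in $[0,T]$ and is congruent to $f_i$ modulo 1, so we can take it as the charge of the source. The cost of the source is then that of the removed dedicated trips.

Replace each shared truck by a start, its stops in route order, a stop at $0$ if it is adjacent to $0$, and an end. Each old edge becomes an arc into a stop. The weights extend to a non-negative flow satisfying (2), so this assembly is feasible and costs $z(a)$.

There are $M+T$ sources and forks together, $M+T$ stops, and $2T$ starts and ends, for a total of at most $6M$. The parameters $h$ sum to at most $T$, and there are $T$ ends. This bounds the offsets. □

## 4. DP formulations of the mVRPSP

### 4.1. Two simpler dynamic programs

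We first show how large the DP of Lee et al. (2006) can be. Among its actions is sending a truck that empties one supplier and fills up at another.

**Example 1.** Given $p$, let $Q=2^b$ be the least power of two with $Q\ge p+2$. Take suppliers $u_1,\dots,u_p$, where $u_j$ holds $(j+1)/Q$, and suppliers $w_1,\dots,w_p$, each holding $1-1/Q$. Add $b$ further suppliers holding $1/Q,2/Q,\dots,2^{b-1}/Q$. Routes are unrestricted.

Emptying $u_j$ and filling up at $w_k$ leaves $j/Q$ at $w_k$. The $p!$ pairings therefore give $p!$ reachable supply vectors. Suppose that two of them leave $j/Q<j'/Q$ at $w_k$. Let $J$ consist of $w_k$ and further suppliers of total supply $1-j/Q$. The rounded-up supply of $J$ is 1 for the first vector and 2 for the second, so the two states differ. Since $M=2p+O(\log p)$, there are $2^{\Omega(M\log M)}$ reachable states.

Assemblies already give a single-exponential bound, by a recursion of the Dreyfus–Wagner type.

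**Proposition 4.** *For every route model satisfying (A1) and (A2), the mVRPSP can be solved with $3^M\Gamma M^{O(1)}$ operations.*

**Proof.** Root an assembly at the source of $0$. Give the branch below an arc $e$ a *key*, consisting of the label and direction of $e$, the set of sources in the branch, its offset, and its number of nodes. The key determines the charge of the branch, and hence $x_e$. By Lemma 3, we need only offsets in $[-M,M]$ and at most $6M$ nodes.

In order of increasing node count, compute for each key a cheapest branch whose flows, including $x_e$, are non-negative. Such a branch consists of a top gadget and at most two smaller branches with disjoint source sets. Replacing a smaller branch by one with the same key changes no flow outside it, so the recursion is valid. There are $O(M\Gamma)$ gadgets, $3^M$ pairs of disjoint subsets of $V$, and polynomially many other choices. Finally, attach a source of $0$ to a branch with source set $V$ so that the total charge is zero, and take the cheapest result. □

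### 4.2. Cutting and ordering an assembly

To lower the base to 2, we add only a small piece at each stage. The next two lemmas choose the pieces and their order.

**Lemma 5.** *Let a feasible assembly have $n$ nodes, and let $s\ge1$ be an integer. We can delete some arcs, called cut arcs, so that at most $1+n/s$ components remain, called pieces. Each piece has at most $3s$ nodes, one of which is called its hub. If a cut arc $g$ has an endpoint in a piece, then $x_e\ge x_g$ for every arc $e$ on the path from that endpoint to the hub.*

**Proof.** Root the tree anywhere. While at least $s$ nodes remain, choose a lowest node whose remaining subtree has at least $s$ nodes, declare it a hub, and remove that subtree. If nodes remain at the end, declare the root a hub. There are at most $1+n/s$ hubs. Deleting just the hubs from the original tree leaves components of fewer than $s$ nodes.

Now start from isolated nodes and scan all arcs in order of non-increasing flow. Cut an arc if both its endpoints are already connected to hubs by kept arcs, and keep it otherwise. No component acquires two hubs. Every final component has a hub, because it is either the whole tree or incident with a cut arc. A hub has degree at most 3, so its piece has at most $1+3(s-1)\le 3s$ nodes.

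When $g$ is cut, each of its endpoints is joined to a hub by arcs scanned earlier. These arcs have flow at least $x_g$. □

For a numbering $P_1,\dots,P_m$ of the pieces, let $\mathcal T$ be the directed tree on $\{1,\dots,m\}$ obtained by contracting them. Define the *prefix charges*

$$y_t=\chi(P_1\cup\dots\cup P_t),\qquad y_0=y_m=0.$$

**Lemma 6.** *The pieces can be numbered so that $|y_t|\le m\,x_g$ whenever the cut arc $g$ lies on the path of $\mathcal T$ between $t$ and $t+1$.*

**Proof.** Delete an arc of least flow from the contracted tree. Number one side recursively, and then the other. Every subtree arising in this recursion receives consecutive numbers.

Fix $t$. The subtrees of the recursion that contain both $t$ and $t+1$ are nested. Let $\mathcal T'$ be the smallest, and let $\theta$ be its least flow. The path from $t$ to $t+1$ lies in $\mathcal T'$, so $x_g\ge\theta$.

Consider an arc $g'$ between some $u\le t$ and some $v>t$. It was deleted as an arc of least flow in a subtree containing $u$ and $v$. That subtree has consecutive numbers, so it contains $t$ and $t+1$, and hence contains $\mathcal T'$. Thus $x_{g'}\le\theta$. By (2), $y_t$ is a signed sum of fewer than $m$ such flows. Therefore $|y_t|\le m\theta\le m\,x_g$. □

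### 4.3. Invariance under relative errors

Consider any assembly, feasible or not, divided into numbered connected pieces with one hub each. We express its flows as affine functions of a vector $v\in\mathbb R^{m-1}$.

For a cut arc $g$, let $I_g$ index the pieces on its tail side, and put

$$X_g(v)=\sum_{t=1}^{m-1}\bigl(\mathbf 1[t\in I_g]-\mathbf 1[t+1\in I_g]\bigr)v_t. \tag{3}$$

For an arc $e$ inside a piece, let $B_e$ be the part of that piece which $e$ separates from the hub. Let $\varepsilon(\cdot)$ be $+1$ for an arc leaving $B_e$ and $-1$ for an arc entering it. Put

$$X_e(v)=\varepsilon(e)\Bigl(\chi(B_e)-\sum_{g}\varepsilon(g)X_g(v)\Bigr), \tag{4}$$

where $g$ ranges over the cut arcs with an endpoint in $B_e$.

At the true prefix charges $y=(y_1,\dots,y_{m-1})$, these functions equal the flows. Indeed, (3) is a rearrangement of $x_g=\sum_{t\in I_g}(y_t-y_{t-1})$, and (4) is (2) applied to $B_e$. Moreover, (3) depends only on $\mathcal T$, and (4) depends only on $\mathcal T$ and the piece containing $e$.

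**Theorem 7.** *Let a feasible assembly with at most $6M$ nodes be cut and numbered as in Lemmas 5 and 6, and let $\eta=(6M)^{-3}$. If $|v_t-y_t|\le\eta|y_t|$ for all $t$, then $X_e(v)\ge0$ for every arc $e$, cut or not.*

**Proof.** Note that $m\le6M$, so $\eta m^3\le1$. The coefficient of $v_t$ in (3) is non-zero only if $g$ separates $t$ from $t+1$. Lemma 6 therefore gives, for every cut arc $g$,

$$|X_g(v)-x_g|\le\eta m^2x_g\le x_g.$$

Now let $e$ lie inside a piece. For each $g$ in (4), the path from $g$ to the hub contains $e$, so $x_g\le x_e$ by Lemma 5. There are fewer than $m$ such arcs $g$. Hence

$$|X_e(v)-x_e|\le\eta m^3x_e\le x_e.\qquad\square$$

The theorem requires no positive lower bound on the flows, and it covers flows equal to zero.

We also need to know that few approximate values can occur, however the supplies are scaled. Let

$$Y=\{f(S)+h: S\subseteq V_0,\ h\in\mathbb Z,\ |h|\le M\}.$$

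The next lemma adapts a bound of Goemans on geometric sequences of subset sums (see Radzik, 1992).

**Lemma 8.** *With $2^MM^{O(1)}$ operations, we can cover $Y$ by $M^{O(1)}$ closed intervals, called windows, such that $|v-y|\le\eta|y|$ whenever $v$ and $y$ lie in the same window.*

**Proof.** One window is $\{0\}$. Sort $Y$. Let $u_1$ be its least positive element, and let $u_{j+1}$ be its least element exceeding $2u_j$, as long as one exists. The resulting intervals $[u_j,2u_j]$, $j=1,\dots,p$, cover the positive elements.

Each $u_j$ is the inner product of $(f_0,\dots,f_M,1)$ with an integer vector whose entries have absolute value at most $M$. Each $u_j$ also exceeds the sum of its predecessors. The $2^p$ subset sums of the $u_j$ are therefore distinct, and so are those of the integer vectors. Thus $2^p\le(2pM+1)^{M+2}$, which gives $p=O(M\log M)$.

Divide each interval into $1/\eta$ equal windows. Treat the negative elements in the same way. □

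## 5. Shortest path algorithm

### 5.1. States and actions

Fix an integer $s\ge1$. A *skeleton* consists of

- a tree $\mathcal T$ on $\{1,\dots,m\}$ with directed, labelled arcs, where $m\le1+6M/s$;
- integers $h_1,\dots,h_m\in[-M,M]$;
- windows $J_1,\dots,J_{m-1}$.

Put $h_0=0$ and $J_0=J_m=\{0\}$.

A *fragment* for stage $t$ is a tree of at most $3s$ gadgets, one of them marked as the hub. Its sources have distinct indices, and its offset is $h_t-h_{t-1}$. Each arc prescribed by a gadget either joins it to another gadget of the fragment or is left dangling. The dangling arcs are matched one-to-one with the arcs of $\mathcal T$ at $t$, agreeing in label and direction.

Equations (3) and (4) define a function $X_e$ for each dangling or internal arc of a fragment. The fragment is *admissible* if all these functions are non-negative throughout the box $J_1\times\dots\times J_{m-1}$. This takes polynomially many operations to test, since an affine function is minimized over a box one coordinate at a time.

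The *states* for a skeleton are the pairs $(t,S)$ with $0\le t\le m$, $S\subseteq V_0$ and $f(S)+h_t\in J_t$. An *action* at $(t-1,S)$ is an admissible fragment for stage $t$ whose source set $S'$ is disjoint from $S$, and for which $(t,S\cup S')$ is a state. It gives a network arc to that state, whose length is the cost of the fragment.

Take the disjoint union of these networks over all skeletons. Join a common origin to every state $(0,\emptyset)$, and join every state $(m,V_0)$ to a common destination, by arcs of length zero. Call the resulting acyclic network $\mathcal N$.

### 5.2. Optimality and running time

**Theorem 9.** *Consider any positive real supplies and any route model with $\Gamma$ modes satisfying (A1) and (A2). The length of a shortest origin–destination path in $\mathcal N$ is $z(a)$. For a suitable $s$, we can build $\mathcal N$ and find an optimal solution deterministically with*

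$$2^{M+O(\sqrt{M\log M\log\Gamma})}$$

*operations. This is $2^{M+O(\sqrt M\log M)}$ for unrestricted routes, and $2^{M+o(M)}$ for listed routes with $\log|R|=o(M/\log M)$.*

**Proof.** Take an origin–destination path through states $(t,S_t)$, and glue its fragments along the arcs of $\mathcal T$. The result is a tree of gadgets with exactly one source for each $i\in V_0$. Its prefix charges are $y_t=f(S_t)+h_t\in J_t$. In particular $y_m=0$, so it is an assembly. Its flows are the values $X_e(y)$, which are non-negative by admissibility. Lemma 3 turns it into a solution whose cost is the length of the path.

Conversely, take the optimal assembly of Lemma 3, and cut and number it by Lemmas 5 and 6. Let $\mathcal T$ be its contracted tree, and let $h_t$ be the offset of its first $t$ pieces. Then $|h_t|\le M$ and $y_t\in Y$, so we may choose a window $J_t$ containing $y_t$ for each $t<m$. These data form a skeleton. By Lemma 8 and Theorem 7, every piece is an admissible fragment. The pieces therefore give a path of length $z(a)$.

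It remains to count. A skeleton has at most $6M/s$ arcs, each with at most $\Gamma+M+1$ possible labels. Its other data admit $M^{O(m)}$ choices. Since $\Gamma\ge M$, there are $M^{O(1)}\Gamma^{O(M/s)}$ skeletons. Each has at most $(m+1)2^{M+1}$ states.

To list the fragments for one stage, first choose the shape, the kinds of gadget and the hub, in $2^{O(s)}$ ways. Then choose the parameters $i$ and $h$ and the matching of dangling arcs, in $M^{O(s)}$ ways. All modes are now determined by $\delta$, because each path of mode-labelled arcs begins at a start or at a labelled arc of $\mathcal T$. Thus there are $M^{O(s)}$ candidates, and inconsistent ones are discarded.

Building $\mathcal N$ and scanning it in topological order therefore takes $2^MM^{O(s)}\Gamma^{O(M/s)}$ operations. Choosing $s=\lceil\sqrt{M\log\Gamma/\log M}\,\rceil$ gives the stated bound. □

The same bound holds with a limit $K$ on the fleet. An assembly containing source$(0,h)$ has total charge zero, so it yields exactly $\sum_{i\in V}a_i+f_0+h$ trucks. Since Lemma 1 adds no trucks, it suffices to forbid the values of $h$ for which this number exceeds $K$. The instance is infeasible if no path remains.

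## 6. Supplies with a small common denominator

In this section routes are unrestricted, the fleet is unlimited, and the costs $c_{ij}$ are integers at most $W$, where $W\ge1$. Each $Qa_i$ is an integer, for a given integer $Q\le2^{\sqrt{\log M}}$.

By (1), a basic solution makes at least $\lceil a_i-M\rceil$ full dedicated trips to $i$. Where this number is positive we dispatch these trips in advance, so we may assume $a_i\le M$.

We use the following result.

**Theorem 10** (Gaspers, 2026, Theorem 27). *Consider variables with finite domains, and constraints that map assignments of their variables into a commutative ring. The width of a constraint is the sum of the logarithms of the domain sizes of its variables. Suppose that the widths are at most $B$ and sum to $L$. Then the sum, over all assignments, of the product of the constraint values can be computed deterministically with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations, apart from reading the input. Ring operations and constraint evaluations count as single operations.*

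### 6.1. A formulation by legs

A *leg* $(i,j,\ell)$ is a trip from supplier $i$ to supplier $j\ne i$ with $\ell\in\{1,\dots,Q\}$ units on board. It costs $c_{ij}$. For a multiset $F$ of legs, let $c(F)$ be its total cost. Let $I_i$ and $O_i$ be the multisets of values $\ell$ on its legs into and out of $i$. We call $(I_i,O_i)_{i\in V}$ the *boundary* of $F$.

Let $\kappa_i$ be the size of a largest matching between $I_i$ and $O_i$ in which every matched incoming value is smaller than its partner. Writing $\Sigma$ for the sum of a multiset, define

$$r_i=\max\Bigl\{|I_i|-\kappa_i,\ \Bigl\lceil a_i+\frac{\Sigma I_i-\Sigma O_i}{Q}\Bigr\rceil\Bigr\},$$

$$\phi_i=r_ic_{i0}+(r_i+|O_i|-|I_i|)c_{0i},\qquad \Phi(F)=c(F)+\sum_{i\in V}\phi_i.$$

Each $\phi_i$ is non-negative and depends only on the boundary at $i$. If $|F|\le M$, then $r_i\le2M$ and $\Phi(F)\le6M^2W$.

**Lemma 11.** *We have $z(a)=\min\{\Phi(F):|F|\le M\}$, and a minimizer yields an optimal solution in polynomial time.*

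**Proof.** Given $F$, chain its legs at each $i$ by a largest matching. Each unmatched outgoing leg is driven by a truck that arrives empty from the depot. Each unmatched incoming truck fills up and returns. Add $r_i-(|I_i|-\kappa_i)$ full dedicated trips.

The values $\ell$ increase strictly along each chain, so no chain is a cycle. The resulting routes cost $\Phi(F)$. At $i$ they would collect $\Sigma O_i+Qr_i-\Sigma I_i\ge Qa_i$ units. Reducing pick-ups where necessary gives a solution.

Conversely, take a basic optimal solution. Its loads are flows of an assembly, and hence multiples of $1/Q$. By (1), it has at most $M$ legs. Suppose that $r$ of its trucks return to the depot from $i$. Since all pick-ups are positive, at most $\kappa_i$ incoming legs continue to another supplier, so $r\ge|I_i|-\kappa_i$. Also $Qa_i\le\Sigma O_i+Qr-\Sigma I_i$. Thus $r\ge r_i$. Exactly $r+|O_i|-|I_i|$ trucks reach $i$ from the depot, so the depot trips at $i$ cost at least $\phi_i$. □

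### 6.2. Reducing the number of legs

The next lemma adapts the container sparsification of Koana et al. (2026). See also Chen et al. (2026) and Gaspers (2026, Proposition 55). Put $k=\lceil M/\log^2M\rceil$ and $D=\lceil6Q\log^2M\rceil^2$.

**Lemma 12.** *In time $2^{O(M/\log M)}$ times a polynomial in the input length, we can list sets of at most $MD$ legs, one of which contains all legs of some minimizer in Lemma 11.*

**Proof.** Order multisets of legs by cost, breaking ties lexicographically by their multiplicity vectors. Call a multiset *canonical* if it is the least one with its boundary. The order is preserved by adding a common multiset, so every sub-multiset of a canonical multiset is canonical. The boundary determines $|F|$ and all $\phi_i$, so some minimizer $F^*$ is canonical.

Let $\mathcal C$ be the family of canonical *sets* of at most $k$ legs. Its members have distinct boundaries, so

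$$|\mathcal C|\le\binom{MQ+k}{k}^2<D^k.$$

We compute $\mathcal C$ by comparing all multisets of at most $k$ legs. There are at most $(M^2Q+1)^k=2^{O(M/\log M)}$ of them.

Let $\nu(U)$ count the members of $\mathcal C$ that contain $U$. For every $U\in\mathcal C$, output

$$E(U)=\{e:\nu(U\cup\{e\})\ge\nu(U)/D\}.$$

This set contains $U$. Since $\sum_e\nu(U\cup\{e\})\le k\nu(U)$, it has at most $kD\le MD$ legs.

Start with $U=\emptyset$, and keep adding to $U$ a leg of $F^*$ outside $E(U)$. Each step divides $\nu(U)$ by more than $D$. After $k$ steps we would have $\nu(U)<1$, although $U\in\mathcal C$. The process therefore stops earlier, and then $E(U)$ contains all legs of $F^*$. □

### 6.3. The algorithm

We encode the legs in blocks between groups of suppliers, in the manner used for Hamiltonian cycles by Koana et al. (2026) and Gaspers (2026).

**Theorem 13.** *Suppose that routes are unrestricted, the fleet is unlimited, the costs are integers at most $W$, and the supplies are multiples of $1/Q$ with $Q\le2^{\sqrt{\log M}}$. Then the mVRPSP can be solved deterministically in time*

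$$2^{O\left(M(\log Q+\log\log M)/\sqrt{\log M}\right)}$$

*times a polynomial in $W$ and the input length.*

**Proof.** We minimize $\Phi$ over multisets of at most $M$ legs from each set $E$ of Lemma 12. The *degree* of a supplier is the number of legs of $E$ incident with it.

Scan the suppliers, adding each to the current group if the group's degree sum stays at most $M^{3/4}$, and opening a new group otherwise. Each group is a singleton or has degree sum at most $M^{3/4}$. Two consecutive groups have degree sum above $M^{3/4}$, so there are $\mu\le1+4DM^{1/4}$ groups.

For every ordered pair of groups $(\alpha,\beta)$, possibly equal, and every $\ell$, guess the number of legs from $\alpha$ to $\beta$ that carry $\ell$ units. These numbers must total at most $M$. Since $D$ and $Q$ are $M^{o(1)}$, there are at most $(M+1)^{\mu^2Q}\le2^{M^{1/2+o(1)}}$ guesses. A guess determines $\phi_i$ for each singleton group $\{i\}$. It also determines all legs between two singleton groups.

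Fix a guess. Let $E_{\alpha\beta}$ be the legs of $E$ from $\alpha$ to $\beta$, and let $n_{\alpha\beta}$ be the guessed total for this pair. Introduce one variable for each pair. Its values are the multisets of legs from $E_{\alpha\beta}$ that agree with the guess. Discard the guess if some domain is empty. The product of the domain sizes is at most

$$\prod_{\alpha,\beta}\binom{|E_{\alpha\beta}|+n_{\alpha\beta}}{n_{\alpha\beta}}\le\binom{MD+M}{M}=2^{O(M\log D)}. \tag{5}$$

Let $\xi$ be an indeterminate. Give each variable a unary constraint whose value is $\xi$ raised to the cost of its legs. Give each non-singleton group $\alpha$ a constraint on the variables incident with $\alpha$, whose value is $\xi^{\sum_{i\in\alpha}\phi_i}$.

Each variable occurs in at most three constraints, so (5) gives $L=O(M\log D)$. A variable has at most $(M+1)^{|E_{\alpha\beta}|}$ values, and only one if both groups are singletons. Hence all widths are at most $B=M^{3/4}\log(M+1)$, and the domains can be listed within the claimed time.

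Apply Theorem 10 over the ring $(\mathbb Z/2^\lambda\mathbb Z)[\xi]/(\xi^{6M^2W+1})$, where $\lambda=O(M\log D)$ is chosen so that $2^\lambda$ exceeds (5). Each operation takes time polynomial in $W$ and the input length. The coefficient of $\xi^j$ in the result is the number of assignments whose value of $\Phi$, less the known singleton terms, equals $j$. The least exponent with non-zero coefficient therefore gives the optimum for this guess. A minimizer is recovered with polynomially many further calls, by repeatedly halving domains.

If $L\ge M^{9/10}$, then $\log(L/B)=\Omega(\log M)$, so a call takes $2^{O(M\log D/\sqrt{\log M})}$ operations. Otherwise it takes $2^{O(M^{9/10})}$. We have $\log D=O(\log Q+\log\log M)$, and the numbers of sets $E$ and of guesses are absorbed in the stated bound. Lemmas 11 and 12 complete the proof. □

## 7. Discussion and future research

For unrestricted routes, we have shown that:

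- the finite DP of Lee et al. (2006) can be replaced by one whose states take $M+O(\sqrt M\log M)$ bits, for arbitrary real supplies and costs;
- the exponential factor drops to $2^{o(M)}$ when the supplies are multiples of $1/Q$ with $\log Q=o(\sqrt{\log M})$ and the costs are integers of $o(M)$ bits.

These are worst-case bounds. We have not implemented the algorithms, and we do not claim that they compete with branch-and-cut on practical instances.

Further progress for arbitrary supplies would carry over to other problems. Suppose that all $a_i\le1$, and add a constant larger than $2M\max c_{ij}$ to the cost of every trip into a supplier. The triangle inequality is preserved. Any solution that splits a supply now costs more than $M$ dedicated trips, so the mVRPSP becomes the unsplit problem. A base below 2 would therefore improve the general bound of Mai (2026).

The unsplit problem in turn contains Partition. Take total supply 2, cost 1 to and from the depot, and cost 0 between suppliers. The optimum is 4 exactly when the supplies can be divided evenly. A $2^{o(M)}$ algorithm for arbitrary supplies would thus give a subexponential algorithm for Subset Sum, for which the best bound we know is $O(2^{0.49n})$ on $n$ items (OpenAI, 2026).

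Two questions remain open. The first is whether the factor $2^{O(\sqrt M\log M)}$ in Theorem 9 can be made polynomial, as it is in the unsplit case. The second is whether the problem can be solved in subexponential time when $Q$ is polynomial in $M$.
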